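# SINGLE-VECTOR LOBPCG FINDS THE LEFTMOST EIGENVALUE FROM ALMOST EVERY PAIR OF STARTING VECTORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-vector LOBPCG method minimizes the Rayleigh quotient of a pencil $(A,B)$ over the span of the last two iterates and the preconditioned residual. Let $A$ be real symmetric, let $B$ and the fixed preconditioner be real symmetric positive-definite, and assume exact arithmetic. We prove that, for almost every pair of starting vectors, the method converges to an eigenvector of the smallest eigenvalue. Nothing is assumed about the quality of the preconditioner or the multiplicities of the eigenvalues. The customary start, where the second starting vector is zero, is not covered as it stands. It is covered if the first vector is random and the first computed iterate receives one arbitrarily small random perturbation. We also show that, for real-analytic cost functions on $\mathbb R^m$, the locally optimal conjugate gradient method avoids nondegenerate saddle points for almost every initial point and direction. The proofs rest on a dichotomy between linear and multistep quadratic convergence, and on a measure that the iteration preserves up to a bounded factor.

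**Key words.** LOBPCG, preconditioned eigensolver, subspace acceleration, conjugate gradient, global convergence, saddle point, invariant measure

**AMS subject classifications.** 65F15, 65K05, 90C26, 90C30

## 1. Introduction.

Let $f$ be a smooth cost function, and let each new iterate minimize $f$ over the plane through the last two iterates that contains the current gradient direction. Absil and Gallivan [1] view this scheme as an accelerated line-search method and deduce that its limit points are stationary. We ask which stationary points can actually be reached.

The question matters most when $f$ is the Rayleigh quotient of a pencil with eigenvalues $\lambda_1\le\dots\le\lambda_n$. The scheme is then the single-vector form of Knyazev's locally optimal block preconditioned conjugate gradient (LOBPCG) method [7]. Every eigenvector is stationary, whereas the user wants $\lambda_1$. It is shown in [1, Proposition 8.2(e)] that a wrong limit is unstable, in the sense that *some* small perturbation leads away from it. This leaves room for convergence to a wrong limit with positive probability.

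Without a preconditioner, one can follow the component of the iterates along the wanted eigenvector. A general preconditioner mixes the eigencomponents, and the guarantees known to us require a good start. The theory of Knyazev and Neymeyr [8] gives convergence to $\lambda_1$ once the Rayleigh quotient is below $\lambda_2$. The analyses of the locally optimal method in [14, 3, 16] give local rates. Globally, it is known that the Ritz values tend to some eigenvalue and that the limit points are eigenvectors [3, Theorem 2.1]. Alimisis, Kressner, Shao, and Vandereycken [2] relax the starting condition for a variant of preconditioned inverse iteration. They require the initial vector to lie in a cone around the wanted eigenvector, whose aperture depends on the preconditioner.

Our main result, Theorem 7.3, needs no such condition. *For every real symmetric-definite pencil and every fixed symmetric positive-definite preconditioner, single-vector LOBPCG converges to a leftmost eigenvector from almost every pair $(x_0,x_{-1})$ of starting vectors.* The method is a two-step recurrence, and "almost every" refers to both vectors. Implementations usually take $x_{-1}=0$. For that choice we obtain the conclusion with a random $x_0$ and a single random perturbation of $x_1$, however small (Corollary 7.4). We do not prove that this perturbation can be omitted.

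Readers who come from optimization will recognize a saddle avoidance theorem. Such theorems are usually derived from the center-stable manifold theorem; see Lee et al. [9] for gradient methods and O'Neill and Wright [13] for momentum methods. Muşat and Boumal treat step sizes prescribed in advance [12] and a backtracking rule modified so that the step size stabilizes [11]. Those arguments do not apply here. Near a saddle point, the coefficients of a locally optimal method depend on the direction of the error, they need not converge, and the iteration map is singular at the saddle point itself.

We use a different mechanism. We first show that the convergence is either at most linear or multistep quadratic. In the quadratic case, a cone argument applies. In the linear case, we compute the Jacobian determinant of the iteration and find that, up to summable errors, it telescopes. The iteration thus nearly preserves a scale-invariant measure. Sequences that converge to a saddle point are confined to regions whose measure tends to zero, so they form a null set.

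Section 2 defines the algorithms, and section 3 collects estimates near stationary points. The dichotomy is proved in section 4. Section 5 contains the local avoidance theorem, and section 6 carries null sets back to the start of the iteration. The results for the conjugate gradient method and for LOBPCG are stated and proved in section 7. Section 8 lists what remains open.

## 2. Locally optimal methods.

### 2.1. Definition.

Given a symmetric matrix $A$ and a symmetric positive-definite matrix $B$, put
$$\rho(x)=\frac{x^TAx}{x^TBx},\qquad R(x)=Ax-\rho(x)Bx .$$

**Algorithm 1. Single-vector LOBPCG [7]**

**Require:** Real symmetric $A$ and real symmetric positive-definite $B$, $T$, all of order $n$.
**Input:** $x_0\ne0$ and $x_{-1}$ in $\mathbb R^n$.

1. **for** $k=0,1,2,\dots$ **do**
2. &emsp;Set $R_k=R(x_k)$, and stop if $R_k=0$.
3. &emsp;Let $x_{k+1}\neq 0$ minimize $\rho$ over $\mathcal S_k=\operatorname{span}\{x_k,x_{k-1},TR_k\}$.
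4. **end for**

Implementations represent $\mathcal S_k$ in better conditioned bases, which does not concern us here. The next algorithm is the accelerated conjugate gradient method of [1, Algorithm 5] in $\mathbb R^m$, with a free initial direction. It goes back to [18, 10].

**Algorithm 2. Accelerated Conjugate Gradient (ACG)**

**Require:** Real-analytic $f:\mathbb R^m\to\mathbb R$ that attains its minimum on every affine subspace (e.g., $f$ coercive).
**Input:** $y_0$ and $d_{-1}$ in $\mathbb R^m$.

1. **for** $k=0,1,2,\dots$ **do**
2. &emsp;Stop if $\nabla f(y_k)=0$.
3. &emsp;Let $y_{k+1}$ minimize $f$ over $y_k+\operatorname{span}\{\nabla f(y_k),d_{k-1}\}$, and set $d_k=y_{k+1}-y_k$.
4. **end for**

Ties may be broken arbitrarily. A *run* is any sequence that the algorithm can produce. The substitution
$$(A,B,x)\mapsto(T^{1/2}AT^{1/2},\,T^{1/2}BT^{1/2},\,T^{-1/2}x)$$
reduces Algorithm 1 to the case $T=I$, with $B$ still arbitrary. We assume $T=I$ in all proofs.

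### 2.2. States.

The two algorithms have a common description. Let $\mathcal M=\mathbb R^m$ for Algorithm 2. For Algorithm 1, let $\mathcal M$ be the projective space of $\mathbb R^n$, with $m=n-1$ and $f([x])=\rho(x)$.

Through a nonstationary point $y$ pass the hyperplane $\mathcal T(y)$ tangent to the level set and the gradient line $\mathcal G(y)\not\subset\mathcal T(y)$. In the projective case, these are $R(x)^\perp$ and $\operatorname{span}\{x,R(x)\}$.

A *state* is a pair $(y,L)$, where $y$ is nonstationary and $L$ is a line with $y\in L\subset\mathcal T(y)$. The states form an analytic manifold $X$ of dimension $2m-2$. The search plane $\Pi$ of a state is spanned by $L$ and $\mathcal G(y)$; conversely, $L=\Pi\cap\mathcal T(y)$. One step finds a minimizer $y_+$ of $f$ on $\Pi$. If $y_+$ is nonstationary, then $\Pi\subset\mathcal T(y_+)$, and the next state is $(y_+,L_+)$, where $L_+$ joins $y$ to $y_+$.

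Let $m\geq 3$ and fix a nonstationary initial point. The line $L_0$ is obtained from the second input vector by a linear surjection followed by projectivization. By Fubini's theorem, a null set of initial states therefore corresponds to a null set of inputs.

## 3. Preliminaries on tame sequences.

We now work near a set of stationary points, in a setting that covers both algorithms. The Euclidean norm is written $|\cdot|$.

**Definition 3.1 (local model).** *A local model consists of a symmetric $m\times m$ matrix $H$, an open ball $U\subset\mathbb R^m$, and $C^1$ maps $g,z:U\to\mathbb R^m$ such that, with $r(y)=|Hy|$ and some constant $C_0$,*
$$|g(y)-Hy|+|z(y)-Hy|\le C_0r(y)^2,\qquad \|Dg(y)-H\|+\|Dz(y)-H\|\le C_0r(y). \tag{1}$$

In the applications, $g$ is a multiple of the gradient and $z$ is the direction of the gradient line. The matrix $H$ may be indefinite and singular. The states of the model form the $C^1$ manifold
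$$\Sigma=\{(y,e):y\in U,\ g(y)\ne0,\ |e|=1,\ g(y)^Te=0\}.$$
We give it the measure $d\sigma=dy\,de$, where $de$ is the surface measure on the unit sphere of $g(y)^\perp$.

For a sequence $\{y_k\}$ in $U$, write
$$h_k=Hy_k,\quad r_k=|h_k|,\quad g_k=g(y_k),\quad z_k=z(y_k),\quad d_k=y_{k+1}-y_k,\quad \ell_k=|d_k|,\quad e_k=d_{k-1}/\ell_{k-1}.$$

**Definition 3.2 (tame sequence).** *Let $M\ge2$ be an integer. A sequence $\{y_k\}_{k\ge0}$ in $U$ is $M$-tame if*

1. *$0<r_j\le M(1-1/M)^{j-k}r_k$ for all $j\ge k\ge0$;*
2. *$\ell_k\le Mr_k$ and $-g_k^Td_k\ge r_k^2/M$ for all $k\ge0$;*
3. *$d_k\in V_k:=\operatorname{span}\{z_k,d_{k-1}\}$ and $g_{k+1}\perp V_k$ for all $k\ge1$.*

*It is tame if it is $M$-tame for some $M$. For $k\geq2$, its $k$th state is $\sigma_k=(y_k,e_k)$.*

In sections 3–5, estimates are asserted for $k\ge k_0$. The index $k_0$ and the constants implied by $O(\cdot)$, $\lesssim$, and $\asymp$ depend only on the model and on $M$. Condition 1 gives $r_{k+1}\lesssim r_k$ and $\sum_{j\ge k}r_j\lesssim r_k$, but no lower bound on $r_{k+1}/r_k$. Every family of sequences considered below is a Borel subset of $U^{\mathbb N}$, so its $k$th states form a Suslin, hence measurable, set.

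The first lemma says that the normalized vectors $h_k$ nearly satisfy a Lanczos recurrence. Write
$$d_k=-\alpha_kz_k+\gamma_kd_{k-1},\qquad c_k=\alpha_kr_k^2,\qquad t_k=\frac{r_{k+1}}{r_k},\qquad q_k=\frac{h_k}{r_k},\qquad s_k=\frac{q_k-t_kq_{k+1}}{\alpha_k}.$$

**Lemma 3.3.** *An $M$-tame sequence satisfies $\alpha_k\asymp1$, $\ell_k\asymp r_k$, and*
$$d_k^THd_k=c_k(1+O(r_k)),\qquad d_{k-1}^THd_k=O(r_{k-1}r_k^2), \tag{2}$$
$$q_k^Tq_{k+1}=O(r_k),\qquad h_k^THd_{k-1}=r_k^2+O(r_kr_{k-1}^2), \tag{3}$$
$$\gamma_k=c_k/c_{k-1}+O(r_k), \tag{4}$$
$$Hq_k=s_k-t_{k-1}s_{k-1}+O(r_{k-1}). \tag{5}$$
*Moreover, $v^THv\gtrsim|v|^2$ for all $v\in V_k$.*

*Proof.* By (1), both $g_k$ and $z_k$ equal $h_k+O(r_k^2)$. Since $g_k\perp d_{k-1}$,
$$-g_k^Td_k=\alpha_kg_k^Tz_k=c_k(1+O(r_k)).$$
Condition 2 now gives $\alpha_k\asymp1$ and $\ell_k\asymp r_k$, and hence $|\gamma_k|\lesssim r_k/r_{k-1}$.

Multiplying $Hd_k=g_{k+1}-g_k+O(r_k^2)$ by $d_k^T$ and by $d_{k-1}^T$ gives (2). In the basis $d_k/r_k,\ d_{k-1}/r_{k-1}$ of $V_k$, the form $H$ thus has matrix $\operatorname{diag}(\alpha_k,\alpha_{k-1})+O(r_{k-1})$. This proves the last assertion.

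From $g_k\perp z_{k-1}$ we get $h_k^Th_{k-1}=O(r_kr_{k-1}^2)$. Together with $Hd_{k-1}=h_k-h_{k-1}$, this gives (3). The second estimate in (3) remains true with $z_k$ or $g_k$ in place of $h_k$.

Multiplying the expansion of $d_k$ by $(Hd_{k-1})^T$ yields $\gamma_kc_{k-1}=c_k+O(r_kr_{k-1}^2)$, which is (4). Finally, apply $H$ to that expansion and use $Hd_k=-\alpha_kr_ks_k$:
$$s_k=Hq_k+\gamma_k\frac{\alpha_{k-1}r_{k-1}}{\alpha_kr_k}s_{k-1}+O(r_k).$$
By (4), the coefficient of $s_{k-1}$ is $t_{k-1}+O(r_{k-1})$. Since $\{s_k\}$ is bounded, (5) follows. ∎

In the rest of this section, suppose that $Hw=-\mu w$ with $|w|=1$ and $\mu>0$. We show that a tame sequence has little weight along $w$. Put
$$\xi_k=w^Tq_k,\qquad \eta_k=w^Ts_k,\qquad E_k=\sum_{j\ge k}(\xi_j^2+\eta_j^2),\qquad \epsilon_k=r_{k-1}+\sqrt{E_{k-1}}.$$
Since $w^Th_k=-\mu w^Ty_k$ and $Hd_{k-1}=-\alpha_{k-1}r_{k-1}s_{k-1}$, we have
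$$|w^Tz_k|\lesssim\epsilon_kr_k,\qquad |w^Te_k|\lesssim\epsilon_k. \tag{6}$$

**Lemma 3.4.** *An $M$-tame sequence satisfies $E_k\lesssim t_{k-1}+r_{k-1}$ and $E_k\lesssim\theta^{2k}$, where $\theta\in(0,1)$ depends only on the model and on $M$.*

*Proof.* The definition of $s_k$ and (5) give
$$t_k\xi_{k+1}=\xi_k-\alpha_k\eta_k,\qquad t_{k-1}\eta_{k-1}=\eta_k+\mu\xi_k+O(r_{k-1}).$$
The bounded sequence $F_k=t_k\xi_{k+1}\eta_k$ therefore satisfies
$$F_{k-1}-F_k=\mu\xi_k^2+\alpha_k\eta_k^2+O(r_{k-1}).$$
Summation shows that $E_k\lesssim1$. Hence $F_k\to0$, and summing again gives
$$E_k\lesssim t_{k-1}|\xi_k\eta_{k-1}|+r_{k-1}.$$
This proves the first bound. Since $|\xi_k\eta_{k-1}|\le E_{k-1}-E_{k+1}$, it also gives
$$E_{k+1}\le C(E_{k-1}-E_{k+1})+Cr_{k-1}.$$
Thus $E_{k+1}\le\frac C{1+C}E_{k-1}+r_{k-1}$, and the second bound follows from condition 1. ∎

Next we compare one step of two sequences. The symbol $\delta$ denotes a primed quantity minus the unprimed one.

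**Lemma 3.5.** *Let $\{y_k\}$ and $\{y'_k\}$ be $M$-tame, and fix $k\geq k_0$ with $r_k'\le r_k$. Let $p$ and $p'$ be positive multiples of $d_{k-1}$ and $d'_{k-1}$ with $|p|\gtrsim r_k$ and $|p'|\gtrsim r'_k$. Write*
$$d_k=-\alpha z_k+\gamma p,\qquad d'_k=-\alpha'z'_k+\gamma'p',\qquad D=|\delta y_k|+|\delta p|.$$
*Then $|\gamma|,|\gamma'|\lesssim1$, $|\delta d_k|\lesssim D$, and*
$$w^T\delta d_k=\alpha'\mu\,w^T\delta y_k+\gamma'\,w^T\delta p+O(\epsilon_kD). \tag{7}$$

*Proof.* The bounds on $\gamma$ and $\gamma'$ follow from $\ell_k\asymp r_k$ and $\ell'_k\asymp r'_k$. Put $\omega=-\delta\alpha\,z_k+\delta\gamma\,p\in V_k$, so that
$$\delta d_k=\omega-\alpha'\delta z_k+\gamma'\delta p. \tag{8}$$
As $g_k\perp p$, the vectors $z_k$ and $p$ are almost orthogonal. Hence
$$|\delta\alpha|\,r_k+|\delta\gamma|\,|p|\lesssim|\omega|. \tag{9}$$

Since $r(\cdot)$ is convex, (1) gives
$$\delta z_k=(H+O(r_k))\delta y_k,\qquad \delta g_{k+1}=(H+O(r_k))\delta y_{k+1}.$$
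In particular, $\delta y_{k+1}=\omega+O(D)$. Now $g_{k+1}\perp\omega$, while $g'_{k+1}$ is orthogonal to $z'_k$ and $p'$. Therefore
$$\omega^T\delta g_{k+1}=(\delta\alpha\,\delta z_k-\delta\gamma\,\delta p)^Tg'_{k+1}=O(|\omega|D),$$
by (9) and $|g'_{k+1}|\lesssim r_k\lesssim|p|$.

The left-hand side is at least $c|\omega|^2-C|\omega|D$, with $c>0$, by Lemma 3.3. Hence $|\omega|\lesssim D$ and $|\delta d_k|\lesssim D$. By (6) and (9), $|w^T\omega|\lesssim\epsilon_kD$. Multiplying (8) by $w^T$ gives (7). ∎

If $r'_k>r_k$, the lemma applies with the two sequences exchanged. Taking $p=r_ke_k$ and $p'=r_ke_k'$ for nearby states shows that, among $M$-tame sequences, $\sigma_k$ determines $d_k$, and does so continuously.

## 4. Local convergence.

On a convex quadratic, the conjugate gradient method with an arbitrary downhill initial direction either terminates or converges only linearly. This is a theorem of Powell [15], which extends an example of Crowder and Wolfe [6]. For nonlinear functions, periodic restarts yield $m$-step quadratic convergence [5]. The next theorem shows that tame sequences, which are never restarted, can display only these two behaviors. No assumption is made on the inertia of $H$. The proof uses the recurrence that monitors the loss of orthogonality in the Lanczos process; see [17].

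**Theorem 4.1.** *Let $\{y_k\}$ be $M$-tame. Then either $\inf_kr_{k+1}/r_k>0$, or $r_{k+m}\lesssim r_k^2$.*

*Proof.* Put $b_k=t_k/\alpha_k$ and $a_k=1/\alpha_k+t_{k-1}b_{k-1}$. These numbers are bounded, and (5) reads
$$Hq_k=-b_kq_{k+1}+a_kq_k-b_{k-1}q_{k-1}+O(r_{k-1}).$$
Define $\Omega_0(k)=1$ and
$$\Omega_j(k)=b_kb_{k+1}\cdots b_{k+j-1}\,q_k^Tq_{k+j},\qquad 1\le j\le m.$$
Expand both sides of $q_{k+j}^THq_k=q_k^THq_{k+j}$ and multiply by $b_k\cdots b_{k+j-1}$. For $1\le j<m$, this gives
$$\begin{aligned}\Omega_{j+1}(k)-\Omega_{j+1}(k-1)={}&(a_{k+j}-a_k)\Omega_j(k)+b_k^2\Omega_{j-1}(k+1)\\&-b_{k+j-1}^2\Omega_{j-1}(k)+O(r_{k-1}).\end{aligned} \tag{10}$$

Assume that $\inf t_k=0$, so that $\liminf b_k=0$. We claim that $\Omega_j(k)=O(r_k)$ for $1\le j\le m$. For $j=1$, this is (3). Suppose that it holds up to $j$. The right-hand side of (10) is then $O(r_{k-1})$; when $j=1$, the two terms containing $\Omega_0$ cancel. Hence $\Omega_{j+1}(k)$ has a limit as $k\to\infty$ and differs from it by $O(r_k)$. The limit is zero because $|\Omega_{j+1}(k)|\lesssim b_k$. This proves the claim.

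The Gram matrix of the $m+1$ unit vectors $q_k,\dots,q_{k+m}$ is singular, so it is not strictly diagonally dominant. Thus $|q_i^Tq_j|\ge1/m$ for some $k\le i<j\le k+m$. The claim gives
$$r_j/r_i\asymp b_i\cdots b_{j-1}\lesssim r_i.$$
Consequently, $r_{k+m}\lesssim r_j\lesssim r_i^2\lesssim r_k^2$. ∎

We call a tame sequence *slow* if $\inf r_{k+1}/r_k>0$, and *fast* otherwise.

## 5. Avoidance of saddle points.

Throughout this section, $H$ has a negative eigenvalue $-\mu$ with unit eigenvector $w$. We treat fast and slow sequences by different methods.

### 5.1. Fast sequences.

By Lemma 3.5, two sequences separate at most geometrically. For fast sequences, the error term in (7) decays faster than any geometric sequence. An initial gap along $w$ then cannot close.

**Proposition 5.1.** *For each $M$ and all sufficiently large $K$, the $K$th states of the fast $M$-tame sequences form a null subset of $\Sigma$.*

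*Proof.* We first bound $\epsilon_k$. By Theorem 4.1, the product of the $m$ ratios $t_{k-m-2},\dots,t_{k-3}$ is $O(r_{k-m-2})$. One of them, say $t_i$, is thus $O(r_{k-m-2}^{1/m})$. Lemma 3.4 gives
$$E_{k-1}\le E_{i+1}\lesssim r_{k-m-2}^{1/m}.$$
Theorem 4.1 and condition 1 also show that $r_k$ decays faster than any geometric sequence, uniformly over the family. Hence there are numbers $\bar\epsilon_k>0$, depending only on the model and on $M$, such that
$$\epsilon_k\le\bar\epsilon_k,\qquad \Lambda^k\bar\epsilon_k\to0\quad\text{for every }\Lambda>1. \tag{11}$$

Suppose that the set of $K$th states has positive measure. Let $(y_K,e_K)$ be one of its density points that belongs to the set. The vector
$$(w,\dot e),\qquad \dot e=-\frac{e_K^TDg(y_K)w}{|g_K|^2}\,g_K,$$
is tangent to $\Sigma$ at that point. By (1) and (6), $r_K|\dot e|\lesssim\bar\epsilon_K$. The density property provides fast $M$-tame sequences $\{y'_k\}$ with
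$$(\delta y_K,\delta e_K)=\tau(w,\dot e)+o(\tau)$$
for arbitrarily small $\tau>0$.

Set $p_K=r_Ke_K$ and $p'_K=r_Ke'_K$. For $k>K$, set $p_k=d_{k-1}$ and $p'_k=d'_{k-1}$. Let $D_k=|\delta y_k|+|\delta p_k|$. For $K$ large and then $\tau$ small,
$$D_K\le2\tau,\qquad w^T\delta y_K\ge\tau/2,\qquad |\delta p_K|\lesssim\bar\epsilon_K\tau.$$
Lemma 3.5 gives $D_k\le2\Lambda^{k-K}\tau$, with $\Lambda$ independent of $K$.

We show by induction that $w^T\delta d_k\ge0$ for all $k\ge K$. Assume this for all earlier indices, so that $w^T\delta y_k\ge\tau/2$. Apply (7), exchanging the sequences if necessary. The first term on its right-hand side is at least $c\tau$, with $c>0$ independent of $K$. For $k=K$, the second term is $O(\bar\epsilon_K\tau)$. For $k>K$, we have $w^T\delta p_k\ge0$ by the induction hypothesis, and $\gamma_k,\gamma'_k\ge-C\bar\epsilon_k$ by (4). In both cases,
$$w^T\delta d_k\ge\big(c-C\bar\epsilon_k\Lambda^{k-K}\big)\tau.$$
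By (11), this is nonnegative for every $k\ge K$ once $K$ is large enough.

Thus $w^T\delta y_k\ge\tau/2$ for all $k\ge K$. This is impossible, since $|w^T\delta y_k|\le(r_k+r'_k)/\mu\to0$. ∎

### 5.2. Slow sequences.

Let $\mathcal F_M$ be the family of $M$-tame sequences with $r_0\ge1/M$ and $t_k\ge1/M$ for all $k$. Every slow sequence belongs to some $\mathcal F_M$. Let $\Sigma_k$ be the set of $k$th states of $\mathcal F_M$. In this family $r_{k-1}\asymp r_k$, and (4) becomes
$$\gamma_k=\frac{c_k}{c_{k-1}}(1+O(r_k))>0. \tag{12}$$

The following lemma is the core of the argument.

**Lemma 5.2.** *For $k\geq k_0$, the rule $\sigma_k\mapsto\sigma_{k+1}$ defines a bijection $\Sigma_k\to\Sigma_{k+1}$. Near each point of $\Sigma_k$, it is the restriction of a local $C^1$ diffeomorphism of $\Sigma$. Its Jacobian with respect to $d\sigma$ is*
$$J_k=\frac{\varpi_{k+1}}{\varpi_k}(1+O(r_k)),\qquad\text{where}\quad \varpi_k=\frac{r_k^3\,c_{k-1}^{m-2}}{\ell_{k-1}^{m-1}}\asymp r_k^m. \tag{13}$$

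*Proof.* The map is well defined and continuous by Lemma 3.5, and it is onto by construction.

*Injectivity.* By (1) and (3), at all points $y\in U$ with $r(y)\lesssim r_k$,
$$g_{k+1}^TDz(y)\,e_{k+1}=\frac{r_{k+1}^2}{\ell_k}(1+O(r_k))>0. \tag{14}$$
Suppose that two sequences have the same state $\sigma_{k+1}$. The function $\ell\mapsto g_{k+1}^Tz(y_{k+1}-\ell e_{k+1})$ vanishes at $\ell_k$ and at $\ell'_k$, and (14) shows that it is strictly monotone between them. Hence $y_k=y'_k$ and $d_k=d'_k$. These vectors determine $\alpha_k=-g_k^Td_k/g_k^Tz_k$. By (12), $e_k$ is the direction of $d_k+\alpha_kz_k$, so $e_k=e'_k$.

*The Jacobian.* For $(y,d)$ near $(y_k,d_k)$, write $y_+=y+d$, $g=g(y)$, $z=z(y)$, and $g_+=g(y_+)$. The steps of the iteration lie in the zero set $\mathcal P$ of
$$\Psi(y,d)=(g_+^Td,\ g_+^Tz).$$
We compute in two ways the Gelfand–Leray measure of $\mathcal P$, that is, the quotient of $dy\,dd$ by $d\Psi_1\wedge d\Psi_2$. Recall how it is expressed in coordinates $(a,b)$ with $b\in\mathbb R^2$. If $dy\,dd=\kappa\,da\,db$ and $\partial\Psi/\partial b$ is invertible, then $\mathcal P$ is locally a graph over $a$, and the measure is $\kappa\,da/|\det\partial\Psi/\partial b|$.

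First take $a=\sigma=(y,e)\in\Sigma$ and $b=(\alpha,\beta)$, where $d=-\alpha z+\beta e$ and $\beta>0$. Cylindrical coordinates in $d$ give $\kappa=\beta^{m-2}g^Tz/|g|$. On $\mathcal P$, both $g_+^Tz$ and $g_+^Te$ vanish, so
$$|\det\partial\Psi/\partial b|=\beta\,|\det W|,\qquad W=[z,e]^TDg(y_+)[z,e].$$

Next take $a=\sigma_+=(y_+,e_+)\in\Sigma$ and $b=(\ell,\zeta)$, where $d=\ell e_++\zeta g_+/|g_+|$ and $\ell>0$. Now $\kappa=\ell^{m-2}$ and $\Psi_1=\zeta|g_+|$, so
$$|\det\partial\Psi/\partial b|=|g_+|\,|g_+^TDz(y)e_+|.$$

At $(y_k,d_k)$, the first determinant is nonzero by Lemma 3.3 and the second by (14). Thus $\mathcal P$ is the graph of a local diffeomorphism $\sigma\mapsto\sigma_+$. By continuity, this diffeomorphism agrees with our map on $\Sigma_k$ near $\sigma_k$. Equating the two expressions for the measure gives
$$J_k=\frac{g^Tz}{|g|}\cdot\frac{\beta^{m-3}}{|\det W|}\cdot\frac{|g_+|\,|g_+^TDz(y)e_+|}{\ell^{m-2}}. \tag{15}$$

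Let $\approx$ denote equality up to a factor $1+O(r_k)$. We have $g^Tz/|g|\approx r_k$ and $|g_+|\approx r_{k+1}$. By (12), $\beta=\gamma_k\ell_{k-1}\approx\ell_{k-1}c_k/c_{k-1}$. Passing from the basis $(z_k,e_k)$ to $(d_k,d_{k-1})$ and using (2), we find
$$\det W\approx\frac{c_kc_{k-1}}{\alpha_k^2\ell_{k-1}^2}=\frac{r_k^4\,c_{k-1}}{c_k\,\ell_{k-1}^2}.$$
Substituting these relations and (14) into (15) yields
$$J_k\approx\Big(\frac{r_{k+1}}{r_k}\Big)^3\Big(\frac{c_k}{c_{k-1}}\Big)^{m-2}\Big(\frac{\ell_{k-1}}{\ell_k}\Big)^{m-1},$$
which is (13). ∎

**Proposition 5.3.** *For all sufficiently large $K$, the set $\Sigma_K$ is null.*

*Proof.* Put $I_k=\int_{\Sigma_k}r(y)^{-m}\,d\sigma$. Since $\sum r_k\lesssim1$, formula (13) gives
$$J_K\cdots J_{k-1}\asymp(r_k/r_K)^m,$$
uniformly in $k>K$. By Lemma 5.2 and the change of variables formula, $I_k\asymp I_K$. It therefore suffices to show that $I_k\to0$.

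Let $Q$ be the orthogonal projector onto $\ker H$, and let $m_0=\dim\ker H$. Since $Qz_k=O(r_k^2)$, the expansion of $d_k$ and (12) give
$$\frac{|Qd_k|}{c_k}\le(1+Cr_k)\frac{|Qd_{k-1}|}{c_{k-1}}+C.$$
The value at $k=k_0$ is $O(1)$ because $r_k\ge M^{-k-1}$. Hence $|Qd_k|\lesssim kr_k^2$. Together with Lemma 3.4, this shows that every $(y,e)\in\Sigma_k$ satisfies, with $h=Hy$,
$$M^{-k-1}\le|h|\lesssim(1-1/M)^k,\qquad |w^Th|\lesssim\theta^k|h|,\qquad |Qe|\lesssim k|h|. \tag{16}$$

The form $H$ is positive-definite on the plane $V_k$ and has a negative eigenvalue, so $m-m_0\ge3$. Since $|Qg(y)|\lesssim|h|\,|g(y)|$, the restriction of $Q$ to $g(y)^\perp$ has $m_0$ singular values that are at least $1/2$. For fixed $y$, the last inequality in (16) therefore confines $e$ to an $O(k|h|)$ neighborhood of a great subsphere of codimension $m_0$. This set has measure $O((k|h|)^{m_0})$.

The component of $y$ in $\ker H$ is bounded. It remains to integrate $k^{m_0}|h|^{-(m-m_0)}$ over the vectors $h$ in the range of $H$, of dimension $m-m_0$, that satisfy (16). In polar coordinates, the radial integral is $O(k)$ and the angular integral is $O(\theta^k)$. Thus
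$$I_k\lesssim k^{m_0+1}\theta^k\to0. \qquad ∎$$

Taking the union of the null sets in Propositions 5.1 and 5.3, over all $M$ and all large $K$, we obtain the local result.

**Theorem 5.4.** *Consider a local model in which $H$ has a negative eigenvalue. There is a null set $Z\subset\Sigma$ such that every tame sequence has a state in $Z$.*

## 6. Propagation of null sets.

We return to the setting of section 2.2. As in [9, 11], a local result becomes global once preimages of null sets are known to be null. Our iteration may be multivalued and discontinuous, so we work with a relation instead of a map.

We use the fact, due to Łojasiewicz, that a semianalytic set is a countable union of connected analytic submanifolds; see [4, section 2].

**Lemma 6.1.** *Let $\Gamma\subset X\times X$ be semianalytic, and suppose that $\{\sigma:(\sigma,\sigma_+)\in\Gamma\}$ is countable for each $\sigma_+$. If $Z\subset X$ is null, then so is*
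$$\Gamma^{-1}Z=\{\sigma:(\sigma,\sigma_+)\in\Gamma\text{ for some }\sigma_+\in Z\}.$$

*Proof.* We may replace $\Gamma$ by one of the connected analytic submanifolds that it comprises. Let $\pi_1,\pi_2$ be the two projections. By analyticity, $\pi_2$ has its maximal rank outside a null subset of $\Gamma$. This rank equals $\dim\Gamma$, for otherwise the constant rank theorem would produce an uncountable fiber. Hence $\dim\Gamma\le\dim X$.

If the inequality is strict, $\pi_1(\Gamma)$ is null. If equality holds, $\pi_2$ is a local diffeomorphism almost everywhere. Then $\pi_2^{-1}(Z)$ is null in $\Gamma$, and its image under the smooth map $\pi_1$ is null in $X$. ∎

**Proposition 6.2.** *Consider Algorithm 1 or 2 with $m\ge3$, and let $Z\subset X$ be null. For almost every initial state, no run has a state in $Z$.*

*Proof.* Let $\Gamma$ consist of the pairs of states $((y,L),(y_+,L_+))$ such that
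$$y_+\in\Pi\setminus\mathcal G(y),\qquad \Pi\subset\mathcal T(y_+),\qquad y\in L_+,$$
where $\Pi$ is the search plane of $(y,L)$. This set is semianalytic.

Fix $(y_+,L_+)$. The inclusion $\mathcal G(y)\subset\mathcal T(y_+)$ implies
$$\nabla f(y_+)^T\nabla f(y)=0,\qquad\text{respectively,}\qquad R(x_+)^TR(x)=0.$$
This is an analytic equation for $y\in L_+$, and it fails at $y=y_+$. It thus has countably many solutions. Each solution determines $\Pi$, as the span of $\mathcal G(y)$ and $y_+$, and hence determines $L$. So Lemma 6.1 applies.

A step between two states belongs to $\Gamma$ unless $y_+\in\mathcal G(y)$. Let $X_0$ be the set of states $(y,L)$ for which some nonstationary $y_+\in\mathcal G(y)$ satisfies $\Pi\subset\mathcal T(y_+)$. It is $\sigma$-compact, and we claim that it is null. Fix $y$. The restriction of $f$ to $\mathcal G(y)$ is analytic and nonconstant, so it has countably many critical points, and $y_+$ is one of them. The hyperplane $\mathcal T(y_+)$ contains $\mathcal G(y)$ and therefore differs from $\mathcal T(y)$. The condition $L\subset\mathcal T(y)\cap\mathcal T(y_+)$ thus defines a null set of lines. Fubini's theorem proves the claim.

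A run that visits $Z$ starts in $\bigcup_{j\ge0}(\Gamma^{-1})^j(Z\cup X_0)$, which is null by Lemma 6.1. ∎

## 7. Applications.

For each algorithm, two facts remain to be checked: the relevant infinite runs are eventually tame, and an unwanted stationary point is almost never hit exactly. In this section, implied constants may depend on the run, and estimates hold for large $k$. We write $\Delta_k$ for the decrease of the cost in step $k$.

### 7.1. Accelerated conjugate gradient.

By a *nondegenerate saddle point* we mean a stationary point whose Hessian is invertible and has a negative eigenvalue.

**Theorem 7.1.** *Let $f$ be as in Algorithm 2. For almost every $(y_0,d_{-1})\in\mathbb R^{2m}$, no run reaches or converges to a nondegenerate saddle point. If, moreover, $f$ is coercive and its stationary points are nondegenerate with distinct values, then for almost every input every run reaches or converges to a local minimizer.*

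*Proof.* If $m\le2$, almost every input leads to a global minimizer in at most one step. Let $m\ge3$. There are countably many nondegenerate saddle points, so it suffices to treat one of them. Assume that it is the origin and that $f(0)=0$. Then $H=\nabla^2f(0)$ and $g=z=\nabla f$ define a local model on a small ball, where $r(y)\asymp|y|$.

Consider an infinite run that converges to $0$. Comparison with a short gradient step gives
$$r_k^2\lesssim\Delta_k\le f(y_k)\lesssim r_k^2.$$
Hence $f(y_{k+1})\le(1-c)f(y_k)$ for some $c>0$, and condition 1 of Definition 3.2 holds. It follows that $\ell_k\le|y_k|+|y_{k+1}|\lesssim r_k$. The trapezoidal rule and $g_{k+1}\perp d_k$ give $-g_k^Td_k=2\Delta_k+O(r_k^3)$, so condition 2 holds. Condition 3 expresses optimality on the search plane. A tail of the run is thus tame, and by Theorem 5.4 the run has a state in a fixed null set.

Suppose next that a step from $(y,L)$ can land on $0$. Then $H$ is positive-semidefinite on a plane, so it is not a multiple of the identity. The analytic condition that $\nabla f(y)$ be parallel to $y$ therefore holds only on a null set of points $y$. For any other $y$, the requirement $0\in\Pi$ determines $L$. These states form a null set as well, and Proposition 6.2 proves the first assertion.

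If $f$ is coercive, an infinite run is bounded and its limit points are stationary [1, Proposition 7.3]. They share one value of $f$. Under the additional assumptions the run therefore converges, and the second assertion follows. ∎

### 7.2. LOBPCG.

A multiple eigenvalue corresponds to a continuum of stationary points, and we must exclude long steps along it. This is done with exact identities for the Rayleigh quotient.

Write $\langle u,v\rangle=u^TBv$ and $\|u\|_B^2=\langle u,u\rangle$. Normalize $\|x_k\|_B=1$, and put $\rho_k=\rho(x_k)$. Let $\vartheta_k$ be the angle, in this inner product, between the lines spanned by $x_k$ and $x_{k+1}$.

**Lemma 7.2.** *In an infinite run of Algorithm 1, $\rho_k$ decreases to an eigenvalue $\lambda$. With $H=A-\lambda B$, we have*
$$\Delta_k\asymp\rho_k-\lambda\asymp|R_k|^2\asymp|Hx_k|^2,\qquad \tan\vartheta_k\lesssim|R_k|,$$
*and $|R_j|\lesssim(1-c)^{j-k}|R_k|$ for $j\ge k$, with some $c>0$.*

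*Proof.* Comparison with a short gradient step gives $\Delta_k\gtrsim|R_k|^2$. Hence $R_k\to0$, and $Hx_k\to0$ for $\lambda=\lim\rho_k$. Thus $\lambda$ is an eigenvalue.

We have $\rho_k-\lambda=x_k^THx_k\lesssim|Hx_k|^2$ and $R_k=Hx_k-(\rho_k-\lambda)Bx_k$. It follows that $|R_k|\asymp|Hx_k|$ and
$$|R_k|^2\lesssim\Delta_k\le\rho_k-\lambda\lesssim|R_k|^2.$$
In particular, $\rho_k-\lambda$ contracts by a fixed factor in each step. This proves everything except the bound on the angle.

For $k\geq 1$, the relation $R_{k+1}\perp\mathcal S_k$ gives
$$R_i^Tx_{k+1}=-(\rho_i-\rho_{k+1})\langle x_i,x_{k+1}\rangle,\qquad i=k-1,\,k. \tag{17}$$
If $R_k^Tx_{k+1}$ were zero, $x_{k+1}$ would lie in $\operatorname{span}\{x_k,x_{k-1}\}\subset\mathcal S_{k-1}$, where $\rho\ge\rho_k$. This is impossible. So consecutive iterates are not $B$-orthogonal.

Fix a large $k$, and write $x=x_k$ and $R=R_k$. Rescale $x_{k+1}$ and $x_{k-1}$ as
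$$x_+=x+u_+,\qquad x_-=x-u_-,\qquad \langle u_\pm,x\rangle=0.$$
Then $\|u_+\|_B=\tan\vartheta_k$ and $\|u_-\|_B=\tan\vartheta_{k-1}$. Since $x_+\in\mathcal S_k$,
$$u_+=\gamma u_--\alpha\big(R-\langle R,x\rangle x\big) \tag{18}$$
for some scalars $\alpha$ and $\gamma$. Multiplying (18) by $R^T$ and using (17) gives $\alpha=\Delta_k/|R|^2\asymp1$.

Now let $R_-=R(x_-)$. We have $R_-^Tx_-=R_-^TR=0$, and (17) gives
$$R_-^Tx=-\Delta_{k-1},\qquad R_-^Tx_+=-(\Delta_{k-1}+\Delta_k)\big(1-\langle u_-,u_+\rangle\big).$$
Put $\chi=\Delta_k/\Delta_{k-1}\lesssim1$. Multiplying (18) by $R_-^T$ yields
$$\gamma+\alpha\langle R,x\rangle=\chi-(1+\chi)\langle u_-,u_+\rangle.$$
By (18), $\langle u_-,u_+\rangle=\gamma\|u_-\|_B^2-\alpha\langle u_-,R\rangle$. Therefore
$$\gamma\big(1+(1+\chi)\|u_-\|_B^2\big)=\chi-\alpha\langle R,x\rangle+(1+\chi)\alpha\langle u_-,R\rangle.$$
Since $t(1+t)/(1+t^2)$ is bounded for $t\geq0$, we obtain $|\gamma|\,\|u_-\|_B\le\chi\|u_-\|_B+C|R|$. Inserting this in (18) and dividing by $\Delta_k$ gives
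$$\frac{\tan\vartheta_k}{\Delta_k}\le\frac{\tan\vartheta_{k-1}}{\Delta_{k-1}}+\frac C{|R_k|}.$$
The geometric decay of the residuals gives $\sum_{j\le k}|R_j|^{-1}\lesssim|R_k|^{-1}$. Hence $\tan\vartheta_k\lesssim\Delta_k/|R_k|\asymp|R_k|$. ∎

We can now prove the main result.

**Theorem 7.3.** *Let $A$ be real symmetric, and let $B$ and $T$ be real symmetric positive-definite, all of order $n$. Consider Algorithm 1 with the normalization $x_k^TBx_k=1$.*

(a) *For every input, a run either stops at an eigenvector of $(A,B)$, or the lines $\operatorname{span}\{x_k\}$ converge to the line of a single eigenvector. In the second case, either $\inf_k|R_{k+1}|/|R_k|>0$ or $|R_{k+n-1}|=O(|R_k|^2)$.*

(b) *For all $(x_0,x_{-1})$ outside a Lebesgue null subset of $\mathbb R^{2n}$, and for every run, the eigenvector in* (a) *belongs to the smallest eigenvalue $\lambda_1$.*

*Proof.* We first show that every infinite run is eventually tame in one of countably many local models. We then deal with runs that stop.

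*Infinite runs.* By Lemma 7.2, $\sum\vartheta_k<\infty$. The lines therefore converge to the line of some $x_*\in\ker H$, where $H=A-\lambda B$.

Fix an orthonormal basis of each eigenspace once and for all, and choose a vector $v$ in the basis of $\ker H$ with $v^Tx_*\ne0$. We use the chart $x=v+y$, with $y\in v^\perp\simeq\mathbb R^m$. The matrix $H$ maps $v^\perp$ into itself. Define
$$g(y)=(I-vv^T)R(v+y),\qquad z(y)=R(v+y)-\big(v^TR(v+y)\big)(v+y).$$
Both vectors lie in $v^\perp$. In this chart, $\mathcal T(y)=y+g(y)^\perp$, and $\mathcal G(y)$ has direction $z(y)$. Moreover,
$$R(v+y)=Hy-\varepsilon(y)B(v+y),\qquad \varepsilon(y)=\frac{y^THy}{\|v+y\|_B^2}.$$
Thus each of $g$ and $z$ equals $Hy$ plus $\varepsilon(y)$ times a polynomial map. On any ball, $\varepsilon=O(|Hy|^2)$ and $D\varepsilon=O(|Hy|)$. So (1) holds on the ball $U$ of any integer radius centered at $0$. This gives countably many local models. For each of them, the natural map $\Sigma\to X$ is a local diffeomorphism.

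Let $y_k$ represent $x_k$ in this chart. The sequence $\{y_k\}$ converges, so a tail lies in one of these balls, and $r_k\asymp|R_k|$. Lemma 7.2 gives condition 1 of Definition 3.2, as well as $\ell_k\lesssim\vartheta_k\lesssim r_k$. By (17),
$$-g_k^Td_k=\Delta_k\langle v+y_k,\,v+y_{k+1}\rangle\asymp r_k^2,$$
which completes condition 2. Condition 3 follows from $x_{k+1}\in\mathcal S_k$ and $R_{k+1}\perp\mathcal S_k$. A tail of the run is therefore tame, and Theorem 4.1 completes the proof of (a).

If $\lambda>\lambda_1$, then $H$ has a negative eigenvalue on $v^\perp$. By Theorem 5.4, there is a null set $Z_1\subset X$ that is visited by every infinite run with $\lambda>\lambda_1$.

*Runs that stop.* If $A$ is a multiple of $B$, there is nothing to prove. Otherwise, almost no $x_0$ is an eigenvector. If $n\le3$, then $\mathcal S_0=\mathbb R^n$ for almost every input, and (b) follows. Let $n\ge4$.

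Let $Z_2$ be the set of states from which one step can land on an eigenvector with eigenvalue $\lambda>\lambda_1$. We show that $Z_2$ is null. Fix $\lambda$, put $H=A-\lambda B$, and consider such a state, with base point $[x]$ and three-dimensional search subspace $\mathcal S$. Since $\lambda_1<\lambda<\rho(x)$, the matrix $H$ is indefinite. It is positive-semidefinite on $\mathcal S$, and $\mathcal S\cap\ker H\ne\{0\}$. Put $\mathcal W=\operatorname{span}\{x,R(x)\}$.

If $\mathcal W\cap\ker H\ne\{0\}$, then $Hx$ and $HR(x)$ are linearly dependent. After clearing the denominator, this is a polynomial condition on $x$. It does not hold identically. Indeed, take $x=w_++w_-$, where $w_+$ and $w_-$ are eigenvectors of $H$ with eigenvalues of opposite signs, scaled so that $x^THx=0$. Then $R(x)=Hx$, and $Hx$ and $H^2x$ are independent. This case therefore concerns a null set of vectors $x$.

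For any other $x$, we have $\mathcal S\subset\mathcal W+\ker H$. The latter is a proper subspace of $\mathbb R^n$, since $H$ is positive-semidefinite on it. For fixed $x$, this confines $\mathcal S$, and hence $L$, to a null set. Thus $Z_2$ is null.

Proposition 6.2, applied to $Z_1\cup Z_2$, proves (b). ∎

Compare the following consequence with [1, Proposition 8.2(e)]. There, some perturbation leads away from a given wrong limit. Here, for block size one, almost every perturbation of a single iterate excludes all wrong limits.

**Corollary 7.4.** *Under the assumptions of Theorem 7.3, let $x_0$ and $\zeta$ be independent random vectors with densities on $\mathbb R^n$. Start Algorithm 1 with $x_{-1}=0$, replace $x_1$ (normalized by a measurable rule) by $x_1+\zeta$, and continue without further changes. With probability one, the run reaches or converges to an eigenvector of $\lambda_1$.*

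*Proof.* We may assume that $A$ is not a multiple of $B$, so that $x_1$ is almost surely defined. The pair $(x_1+\zeta,\,x_0)$ has a density on $\mathbb R^{2n}$, and it is the input for the rest of the run. ∎

The support of $\zeta$ may be an arbitrarily small ball.

## 8. Concluding remarks.

The acceleration framework of [1] guarantees that limit points are stationary. For single-vector LOBPCG on a real symmetric-definite pencil, with any fixed positive-definite preconditioner, we have shown that the iterates have a single limiting direction. For almost every pair of starting vectors, that direction belongs to the smallest eigenvalue. A poor preconditioner can slow the method down, but it cannot give a wrong answer positive probability.

The main question left open is whether Theorem 7.3(b) holds for almost every $x_0$ when $x_{-1}=0$ and nothing is perturbed. These starts form a submanifold of dimension $n-1$ in a state space of dimension $2n-4$. For $n\geq4$, a volume argument in the state space does not see them, and a transversality statement appears to be needed.

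Our results give no bound on the number of iterations spent near an unwanted eigenvector. We also make no claim for block sizes larger than one, complex Hermitian pencils, variable preconditioners, or general retractions. For these variants, a natural first step is to ask whether the Jacobian (15) has a counterpart that still telescopes.
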